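\documentclass[letterpaper]{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\la}{\leftarrow}
\newcommand{\claim}[2]{\medskip\noindent\emph{Claim #1: #2}}

\title{Faster Answer-Set Programming with Weight Constraints:\\
An Exponent of About Twice the Treewidth is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pichler, R\"ummele, Szeider, and Woltran gave an $O(2^{6w}w!\,k^{4w}n)$ time bound for checking the consistency of a program of size $n$ with cardinality constraints. Here $w$ is the width of a given tree decomposition of the incidence graph and $k$ is the largest bound in a constraint. We obtain $O(25^w w!\,(k+2)^{2w+2}\log^2k\cdot n)$, even for weights in binary. This bound applies when no constraint occurs both in a head and in a body, a restriction that the earlier algorithm also needs. For arbitrary programs, $(2w)!$ replaces $w!$. Under the Primal Pathwidth SETH, the exponent of $k$ is optimal up to an additive constant. Under the same hypothesis, for $k$ a fixed power of $w$, the joint dependence on $w$ and $k$ is optimal for both classes of programs up to a factor $1-o(1)$ in the exponent. On path decompositions, these lower bounds are equivalent to the hypothesis.
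\end{abstract}

\section{Introduction}

Weight constraints \cite{NSS} allow an answer-set program to say that the total weight of the true literals in some set lies between two bounds. Pichler, R\"ummele, Szeider, and Woltran \cite{PRSW} studied programs with weight constraints (PWCs) and with cardinality constraints (PCCs) in terms of two parameters. One is the treewidth $w$ of the incidence graph. The other is the constraint-width $k$, which is the largest bound in the program. Their central algorithmic result \cite[Theorems 16 and 17]{PRSW} is the time bound
\begin{equation}\label{eq:old}
O(2^{6w}\,w!\,k^{4w}\cdot\size{\Pi})
\end{equation}
for deciding whether a PCC, or a PWC with unary weights, has an answer set. They also proved W[1]-hardness for the parameter $w$. To our knowledge, the exponent $4w$ has not been improved since.

W[1]-hardness indicates that the exponent of $k$ must grow with $w$, but it does not say how fast. Fine-grained reductions for systems of linear constraints \cite{BDW} account for one factor of $k$ per constraint in a bag. We show that two such factors suffice, and that two are needed unless dynamic programming for SAT on path decompositions can be improved. The second factor comes from the stable model semantics. The upper bound of a constraint refers to the final model, whereas its lower bound must be reached at the moment the constraint is used. These two tests can carry independent information.

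Call a program \emph{separated} if no constraint occurs both as a head and in a body. We write $\tau=1$ when dealing with separated programs and $\tau=2$ when dealing with arbitrary ones. The algorithm of \cite{PRSW} tacitly requires separation (see Section~\ref{sec:discussion}).

\paragraph{Main results of the paper.}
\begin{itemize}
\item Given a tree decomposition of width $w$, the consistency of a PWC with binary weights can be decided in time
\[
O\big(25^w\,(\tau w)!\,(k+2)^{2w+2}\log^2k\cdot\size{\Pi}\big)
\]
(Theorem~\ref{thm:alg}). This essentially halves the exponent of $k$ in \eqref{eq:old}.

\item Assume the Primal Pathwidth SETH (pw-SETH) of Lampis \cite{Lampis}. Then there is a constant $C$ such that, for every fixed $w\ge C$, time $k^{2w-C}\size{\Pi}^{O(1)}$ is impossible for PWCs and time $O(\size{\Pi}^{2w-C})$ is impossible for PCCs, even separated ones. The optimal exponent is therefore $2w\pm O(1)$ in both cases (Theorem~\ref{thm:lower}(a,b)).

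\item Under pw-SETH the factorial is needed as well, and it multiplies with the power of $k$. For PCCs with $k\le 2w^\delta$, where $\delta\ge0$ is a fixed rational, our algorithm takes time $w^{(\tau+2\delta+o(1))w}\size{\Pi}$, and the constant $\tau+2\delta$ cannot be lowered (Theorem~\ref{thm:lower}(c)).

\item These lower bounds hold already on path decompositions, and there each of them is \emph{equivalent} to pw-SETH.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:background} fixes the terminology. The algorithm is developed in Section~\ref{sec:dp}. Section~\ref{sec:ext} extends it and turns it into a reduction to SAT. Section~\ref{sec:hard} gives the reduction in the opposite direction, which is the main construction of the paper. Section~\ref{sec:discussion} compares the results with earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

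Logarithms are binary, $[n]=\{1,\dots,n\}$, and running times refer to a random access machine.

\paragraph{Weight constraint programs.}
We use the setting of \cite{PRSW}. A PWC $\Pi=(A,\cC,\cR)$ consists of atoms, constraints, and rules. A constraint $c=(S,l(c),u(c))$ has a set $S$ of pairs $(\lambda,j)$, where $\lambda$ is a literal $a$ or $\neg a$ and $j$ is a positive integer weight. Its bounds are integers $0\le l(c)\le u(c)$, and a missing upper bound is read as $\infty$. A rule $r$ has a head $H(r)\in\cC$ and a body $B(r)\subseteq\cC$. In a PCC all weights are~1. The size $\size{\Pi}$ is the length of an encoding with numbers in binary.

Let $c^+(a)$ and $c^-(a)$ be the total weights of $a$ and $\neg a$ in $c$. For $J\subseteq M\subseteq A$ put
\[
W(c,J,M)=\sum_{a\in J}c^+(a)+\sum_{a\notin M}c^-(a),
\qquad W(c,M)=W(c,M,M).
\]
The set $M$ \emph{satisfies} $c$ if $l(c)\le W(c,M)\le u(c)$. It is a \emph{model} of $\Pi$ if it satisfies the head of every rule whose body constraints it all satisfies.

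\paragraph{Stable model semantics.}
Let $J\subseteq M$. A rule $r$ \emph{derives} an atom $a\in M$ from $J$ if $a$ occurs positively in $H(r)$ and
\[
l(c)\le W(c,J,M)\quad\text{and}\quad W(c,M)\le u(c)\qquad\text{for all }c\in B(r).
\]
In this case $M$ satisfies the body of $r$. Call $J$ \emph{closed} if it contains every atom of $M$ that some rule derives from $J$. The closed sets are exactly the subsets of $M$ that are models of the reduct $\Pi^M$ of \cite{NSS,PRSW}. Thus a model $M$ is an \emph{answer set} if no proper subset of $M$ is closed. A program is \emph{consistent} if it has an answer set.

We need the following known characterization (cf.\ \cite{Liu} and \cite[Proposition 5]{PRSW}).

\begin{proposition}\label{prop:order}
A model $M$ is an answer set if and only if it has a \emph{derivation order}, that is, a linear order in which every $a\in M$ is derived by some rule from $\{b\in M:b<a\}$.
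\end{proposition}

\begin{proof}
Let $M$ be an answer set and start with $J=\emptyset$. While $J\ne M$, the set $J$ is not closed, so we can append an atom of $M\setminus J$ derived from it. Conversely, take a derivation order and $J\subsetneq M$. Since $W(c,J,M)$ is monotone in $J$, the first atom of $M\setminus J$ is derived from $J$. So $J$ is not closed.
\end{proof}

\paragraph{Treewidth and constraint-width.}
A tree decomposition of a graph assigns a bag $\chi(n)$ of vertices to each node $n$ of a tree. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The width is the largest bag size minus one. If the tree is a path, we speak of a path decomposition.

A decomposition of $\Pi$ is one of its \emph{incidence graph}. This graph has vertex set $A\cup\cC\cup\cR$ and joins each constraint to the atoms it mentions and to the rules in which it occurs. Throughout, programs come with a decomposition of width $w\ge1$ that has $O(\size{\Pi})$ nodes. For bounded treewidth, an optimal one can be computed in linear time \cite{Bodlaender}. We let $k$ be the largest finite bound in $\Pi$, or $2$ if that is larger.

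In time $w^{O(1)}\size{\Pi}$ a decomposition can be \emph{normalized}, using only subsets of the original bags \cite[Chapter 7]{Book}. It is then rooted, has $O(w\size{\Pi})$ nodes, and has empty bags at the root and the leaves. Every inner node introduces a vertex, removes a vertex, introduces an edge between two vertices of its bag, or is a branch node with two children having the same bag. Each edge is introduced exactly once. A path decomposition needs no branch nodes.

\paragraph{The Primal Pathwidth SETH.}
The primal graph of a CNF formula joins variables that share a clause. The \emph{pw-SETH} \cite{Lampis} says that for no $\varepsilon>0$ can the satisfiability of a 3-CNF formula $\varphi$, given with a path decomposition of width $p$ of its primal graph, be decided in time $2^{(1-\varepsilon)p}|\varphi|^{O(1)}$. We count the decomposition in $|\varphi|$.

\section{Dynamic Programming Approach}\label{sec:dp}

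As in \cite{PRSW}, the algorithm stores an order and two counters per constraint. We arrange the data so that, at a branch node, the counters are simply added. All pairs of counter vectors can then be treated by one polynomial multiplication, a standard device on tree decompositions \cite{vanRooij}.

We first restate Proposition~\ref{prop:order} by conditions that are local in the incidence graph. Every atom and every rule is an \emph{event}. A constraint $c$ has an event $c^b$ if it occurs in a body, and an event $c^h$ if it is a head. So each vertex has at most $\tau$ events.

\begin{definition}
A \emph{witness} consists of a linear order $<$ on the events and a labeling $\ell$ of the vertices. Labels are $0$ or $1$, and head constraints may also have label $2$. With $M=\{a\in A:\ell(a)=1\}$, the following must hold.
\begin{enumerate}
\item[(L1)] If a rule $r$ has label $1$, then $\ell(H(r))=2$, and every $c\in B(r)$ has $\ell(c)\ge1$ and $c^b<r$.
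\item[(L2)] Each of the following vertices has a \emph{supporter}.
\begin{itemize}
\item An atom $a$ with label $1$ is supported by a constraint $c$ with label $2$, $c^+(a)>0$, and $c^h<a$.
\item A constraint $c$ with label $2$ is supported by a rule $r$ with label $1$, $H(r)=c$, and $r<c^h$.
\item A rule $r$ with label $0$ is supported by a constraint $c\in B(r)$ with label $0$.
\end{itemize}
\item[(L3)] A constraint $c$ has $\ell(c)\ge1$ if and only if $M$ satisfies $c$. If $\ell(c)\ge1$ and $c^b$ exists, then $l(c)\le W(c,\{a\in M:a<c^b\},M)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:witness}
The answer sets of $\Pi$ are exactly the sets $M$ that arise from witnesses.
\end{lemma}

\begin{proof}
Take a witness. A rule with label 0 has an unsatisfied body constraint, and a rule with label 1 has a satisfied head. Hence $M$ is a model. For $a\in M$, let $c$ support $a$ and let $r$ support $c$. Every $d\in B(r)$ is satisfied and has $d^b<r<c^h<a$. By (L3), $r$ derives $a$ from the earlier atoms of $M$. So $<$ induces a derivation order.

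Conversely, let $a_1,\dots,a_n$ be a derivation order of an answer set $M$. Give label 1 to the atoms of $M$ and to the rules with satisfied bodies. Give label 2 to the heads of these rules, which are satisfied, and label 1 to the other satisfied constraints. All remaining labels are 0.

For a satisfied body constraint $c$, let $j(c)\ge0$ be the least $j$ with $W(c,\{a_1,\dots,a_j\},M)\ge l(c)$. For a rule $r$ with label 1, let $j(r)$ be the maximum of $j(c)$ over its body, or 0 if the body is empty. Give $a_i$, $c^b$, and $r$ the times $4i$, $4j(c)+1$, and $4j(r)+2$. If $\ell(c)=2$, give $c^h$ the least time $4j(r)+3$ over the rules $r$ with label 1 and head $c$. Order the events by time, placing ties and all other events arbitrarily.

A rule $r$ that derives $a_i$ from its predecessors has $j(r)\le i-1$, so its head supports $a_i$. The other conditions hold by construction.
\end{proof}

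Fix a normalized decomposition. For a node $n$, let $V_n$ and $E_n$ be the vertices and edges introduced in the subtree rooted at $n$. All edges at a vertex of $V_n\setminus\chi(n)$ belong to $E_n$.

\begin{definition}
A \emph{partial witness} at $n$ is a labeling of $V_n$ together with an order of its events, such that (L1) holds along all edges of $E_n$, and (L2) and (L3) hold for all vertices of $V_n\setminus\chi(n)$. Its \emph{signature} consists of
\begin{itemize}
\item the labels and the order, restricted to $\chi(n)$;
\item the set $F$ of vertices in $\chi(n)$ that need a supporter and have one along an edge of $E_n$;
\item two counters for each constraint $c\in\chi(n)$, namely the contributions of the edges in $E_n$ to $W(c,M)$ and to $W(c,\{a\in M:a<c^b\},M)$, each capped at $k+1$. The second counter is $0$ if $c^b$ does not exist.
\end{itemize}
\end{definition}

Let $T_n$ be the set of signatures of partial witnesses at $n$. By Lemma~\ref{lem:witness}, $\Pi$ is consistent if and only if this set is nonempty at the root. At a leaf, $T_n$ consists of the empty signature.

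\begin{lemma}\label{lem:transitions}
At an inner node $n$, the following operations on the signatures of the children produce exactly $T_n$.
\begin{description}
\item[Introduction of $v$.] Choose a label for $v$ and insert its events anywhere in the order. Leave $F$ unchanged and set the counters of $v$, if any, to $0$.
\item[Introduction of an edge.] Discard the signature if the edge violates (L1). If one endpoint supports the other, add the latter to $F$. If the edge joins an atom to a constraint, add its contributions to the two counters and cap them.
\item[Removal of $v$.] Discard the signature if $v$ needs a supporter and $v\notin F$, or if $v$ is a constraint whose counters violate (L3). Otherwise delete the data of $v$.
\item[Branch.] Take one signature from each child, with the same labels and the same order. Unite the sets $F$, add the counters, and cap them.
\end{description}
\end{lemma}

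\begin{proof}
All finite bounds are at most $k$ and all contributions are nonnegative. Capping therefore changes no later comparison with a bound.

A partial witness at $n$ restricts to a partial witness at each child. Its signature arises from theirs by the stated operation, so all of $T_n$ is produced.

For the converse, take partial witnesses that realize the signatures used. A newly introduced vertex has no edge in $E_n$, and every insertion of its events into the order of the bag extends to an insertion into the whole order. At edge and removal nodes the partial witness stays the same, and the operation checks exactly the new requirements.

At a branch node with children $n'$ and $n''$, we have $V_{n'}\cap V_{n''}=\chi(n)$ and $E_{n'}\cap E_{n''}=\emptyset$. The two orders agree on their common events. They have a common linear extension, obtained by merging them within each gap determined by the common events. Each requirement on a partial witness at $n$ concerns only one child and is preserved. Finally, supporters along $E_n$ are those along $E_{n'}$ or $E_{n''}$, and the contributions of the two edge sets add up.
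\end{proof}

\begin{theorem}\label{thm:alg}
Given a tree decomposition of width $w$, the consistency problem for PWCs can be solved in time
\[
O\big(25^w\,(\tau w)!\,(k+2)^{2w+2}\log^2k\cdot\size{\Pi}\big),
\]
where $\tau=1$ for separated programs and $\tau=2$ in general. If every bag contains at most $m$ constraints, the exponent $2w+2$ can be replaced by $2m$.
\end{theorem}

\begin{proof}
Let $m\le w+1$ bound the number of constraints in a bag. Cap all values $c^+(a)$ and $c^-(a)$ at $k+1$, and store each $T_n$ as a Boolean array. There are at most $(\tau(w+1))!\,4^{w+1}(k+2)^{2m}$ possible signatures. A node with one child needs $w^{O(1)}$ operations for each of them.

At a branch node, enumerate the common order, the common labels, and the two sets $F$. A vertex has one label that needs a supporter and at most two other labels. This gives at most $4+2$ choices per vertex, and at most $(\tau(w+1))!\,6^{w+1}$ choices in total.

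For each choice we must compute $\{x+y:x\in P,\ y\in Q\}$ for two sets $P,Q\subseteq\{0,\dots,k+1\}^{2m}$. Read a vector $x$ as a number $\bar x$ in base $2k+3$. Adding two such numbers causes no carry. The required sums are thus the exponents with nonzero coefficient in
\[
\Big(\sum_{x\in P}Z^{\bar x}\Big)\Big(\sum_{y\in Q}Z^{\bar y}\Big).
\]
This polynomial has degree less than $N=(2k+3)^{2m}\le4^{w+1}(k+2)^{2m}$. Fast multiplication computes it in time $O(N\log^2N)$. One further pass caps the sums and enters them into $T_n$.

Since $\log N=O(w\log k)$, a node costs $24^w w^{O(1)}(\tau w)!\,(k+2)^{2m}\log^2k$. There are $O(w\size{\Pi})$ nodes, and $24^ww^{O(1)}=O(25^w)$.
\end{proof}

For every $k\ge2$, the base $25(k+2)^2$ is smaller than the base $64k^4$ in \eqref{eq:old}. The exponent $2w+2$ is smaller than $4w$ for all $w\ge2$. For $w=1$ the incidence graph is a forest, and its edges and single vertices can serve as bags. Then $m=1$ and the exponent is~2.

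\section{Extensions}\label{sec:ext}

\paragraph{Reasoning.}
To decide whether some answer set contains an atom $a$, forbid the label 0 for $a$. To decide whether all answer sets contain $a$, forbid the label 1 and negate the answer. By Lemma~\ref{lem:witness}, credulous and skeptical reasoning thus obey the bound of Theorem~\ref{thm:alg}.

\paragraph{PCCs with arbitrary bounds.}
In a cardinality constraint with $s$ literals, any bound above $s+1$ can be lowered to $s+1$. For PCCs we may therefore assume $k=O(\size{\Pi})$. For fixed $w$, the running time is then $O(\size{\Pi}^{2w+3}\log^2\size{\Pi})$.

\paragraph{Path decompositions and SAT.}
Without branch nodes, the algorithm can be expressed by a formula whose pathwidth is about the length of one signature. This way of encoding a dynamic program follows \cite{IY,Lampis}.

\begin{proposition}\label{prop:tosat}
Given a PWC $\Pi$ with a path decomposition of width $w$, one can compute in polynomial time a 3-CNF formula that is satisfiable if and only if $\Pi$ is consistent, together with a path decomposition of its primal graph of width
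\[
w\log(w^\tau k^2)+O(w+\log k).
\]
\end{proposition}

\begin{proof}
Normalize the decomposition. By Lemma~\ref{lem:transitions}, $\Pi$ is consistent if and only if some sequence of choices carries the empty signature from the leaf to the root. We keep the current signature in $w+1$ registers. Each vertex is assigned in advance to a register, which it occupies while it is in the bag. The register holds its label, its membership in $F$, its counters, and the ranks of its events in the order of the bag. This takes $b=\tau\log w+2\log k+O(1)$ bits.

Every operation splits into $O(w)$ steps that each involve at most two registers. To insert an event, guess an admissible rank. Then visit the other events one at a time, and increment each rank that is at least the guessed one. To delete an event, decrement the larger ranks one at a time. Introducing an edge involves two registers, and initializing or testing a vertex involves one.

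A step consists of a constant number of comparisons, additions, and selections. Hence the relation between old and new contents is checked by a circuit with $O(b)$ gates of fan-in at most two. Take fresh variables for the gates and for the new contents of the registers involved. Describe the gates by clauses of size at most three, and require the output to be true.

For each step, form a bag from the current variables of all registers and the $O(b)$ fresh ones. This is a path decomposition of width $wb+O(b)$.
\end{proof}

\section{pw-SETH-Hardness}\label{sec:hard}

\begin{theorem}\label{thm:lower}
Fix $\tau\in\{1,2\}$ and a rational $\delta\ge0$. Each of the following statements about the consistency problem, for programs given with a path decomposition of width $w$, is equivalent to pw-SETH.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that for no fixed $w\ge C$ can the problem be solved for separated PWCs in time $k^{2w-C}\size{\Pi}^{O(1)}$.
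\item[(b)] There is a constant $C$ such that for no fixed $w\ge C$ can the problem be solved for separated PCCs in time $O(\size{\Pi}^{2w-C})$.
\item[(c)] For no $\varepsilon>0$ can the problem be solved in time $w^{(\tau+2\delta-\varepsilon)w}\size{\Pi}^{O(1)}$ for PCCs with $k\le2w^\delta$ (separated ones if $\tau=1$, arbitrary ones if $\tau=2$).
\end{enumerate}
\end{theorem}

The proof rests on the next lemma, which needs no hypothesis. It lets a single constraint of a program do the work of about $2\log k+\tau\log w$ variables of a formula.

\begin{lemma}\label{lem:reduction}
Let $\tau\in\{1,2\}$, let $q,h\ge1$ and $\kappa,\gamma\ge0$ be integers, and put $K=2^\kappa$ and $G=2^\gamma$. Let $\varphi$ be a 3-CNF formula with a path decomposition whose bags have size at most
\[
P=q(2\kappa+\tau\gamma).
\]
In time polynomial in $|\varphi|+q+\kappa+G$ one can construct a PWC $\Pi$ and a path decomposition of $\Pi$ such that
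\begin{enumerate}
\item $\Pi$ is consistent if and only if $\varphi$ is satisfiable;
\item $\Pi$ has constraint-width at most $\max\{2K,\,h(K-1)\}$ and is separated if $\tau=1$;
\item the decomposition has width $q+O(\lceil q/h\rceil+G+\gamma\log(2q))$.
\end{enumerate}
A PCC with the same properties can be constructed if time and size may be $K$ times such a polynomial. All hidden constants are absolute.
\end{lemma}

The idea is to pass the assignment of one bag of $\varphi$ to the next through $q$ constraints, called \emph{wires}. A wire compares $2+\tau$ numbers on one side with $2+\tau$ numbers on the other. Its lower bound gives one inequality. Its upper bound gives a second one, by means of atoms that can only be derived after the wire has been used. The times at which it is used as a body and as a head, measured against a global clock, give $\tau$ more. A few checksums turn all these inequalities into equalities.

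\begin{proof}
\emph{Notation for rules.} We write rules as $\text{head}\la\text{body}$. In a body, a literal $\lambda$ stands for the constraint $(\{(\lambda,1)\},1,1)$. As a head, an atom $a$ stands for $(\{(a,1)\},1,2)$, so that the two forms are different constraints. An atom is \emph{free} if we add a rule with empty body and head $(\{(a,1)\},0,1)$. Let $\bot=(\emptyset,1,1)$, which is never satisfied. We \emph{impose} a clause by a rule with head $\bot$ whose body consists of the complements of its literals.

An \emph{early token} of weight $j$ for a literal $\lambda$ in a constraint $c$ is a fresh atom $o$, with $(o,j)$ in $c$ and with the rule $o\la\lambda$. A \emph{late token} has the rule $o\la\lambda,c$ instead. A token is \emph{active} if $\lambda$ is true.

Suppose that a number $0\le\nu<K$ has free atoms $v_0,\dots,v_{\kappa-1}$ as its bits. Tokens \emph{for $\nu$} are tokens of weight $2^j$ for the literals $v_j$. Tokens \emph{for $K-1-\nu$} are tokens of weight $2^j$ for the literals $\neg v_j$. The active ones have total weight $\nu$ and $K-1-\nu$, respectively. To obtain a PCC, use $2^j$ tokens of weight 1 in place of a token of weight $2^j$. The rest of the proof applies to both versions.

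\medskip\noindent
\emph{The formula.} Let $X_1,\dots,X_m$ be the bags. By repeating bags, we can assign every clause to a bag containing its variables, with at most one clause per bag. Going from left to right, give each variable a \emph{slot} in $[P]$ such that variables in a common bag have different slots.

For $t\in[m]$ take two vectors $x_t$ and $y_t$ of $P$ free atoms each. Impose the clause assigned to $X_t$, replacing the variable in slot $s$ by $x_{t,s}$. If $t<m$ and $s$ is the slot of a variable in $X_t\cap X_{t+1}$, impose $x_{t,s}\leftrightarrow y_{t,s}$. Call an assignment to these atoms \emph{good} if it satisfies these clauses and
\[
y_t=x_{t+1}\qquad\text{for all }t<m.
\]
Every variable of $\varphi$ occupies an interval of bags. Hence a good assignment exists if and only if $\varphi$ is satisfiable.

\medskip\noindent
\emph{The wires.} Take \emph{clock atoms} $z_0,\dots,z_{\tau G}$. Split the slots into $q$ blocks of size $2\kappa+\tau\gamma$. Fix $t<m$ and $i\in[q]$. Read block $i$ of $y_t$ as numbers $\alpha,\beta\in\{0,\dots,K-1\}$ and $\rho,\eta\in\{0,\dots,G-1\}$, where $\eta$ is present only if $\tau=2$. Read block $i$ of $x_{t+1}$ in the same way as $\alpha',\beta',\rho',\eta'$. We write $\langle\rho=j\rangle$ for the set of $\gamma$ literals expressing $\rho=j$, and $\bar\lambda$ for the complement of $\lambda$.

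The wire $c=c_{t,i}$ is a constraint with bounds
\[
l(c)=K,\qquad u(c)=2K-2+\tau.
\]
It contains
\begin{itemize}
\item early tokens for $\alpha$ and for $K-1-\alpha'$,
\item late tokens for $K-1-\beta$ and for $\beta'$,
\item a fresh atom $e$ of weight 1 and, if $\tau=2$, a fresh atom $f$ of weight 1.
\end{itemize}
For each wire we also take fresh atoms $d_0,\dots,d_{\tau G-1}$. For $0\le j<G$ we add the rules
\begin{equation}\label{eq:timer1}
e\la z_j,\langle\rho=j\rangle;\qquad
d_j\la c;\qquad
d_j\la\bar\lambda\quad(\lambda\in\langle\rho'=j\rangle).
\end{equation}
If $\tau=2$, we also add
\begin{equation}\label{eq:timer2}
c\la z_{G+j},\langle\eta=j\rangle;\qquad
d_{G+j}\la f;\qquad
d_{G+j}\la\bar\lambda\quad(\lambda\in\langle\eta'=j\rangle).
\end{equation}

\noindent
\emph{The checksums.} Fix $t<m$. If $K>1$, divide the wires $c_{t,1},\dots,c_{t,q}$ into $\lceil q/h\rceil$ nonempty groups of size at most $h$. For each group $Q$ create a \emph{checksum constraint} with both bounds equal to $|Q|(K-1)$. It contains its own early tokens for $\beta$ and for $K-1-\beta'$, for every wire in $Q$.

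If $G>1$, take numbers $\sigma_{t,i}$ and $\sigma'_{t,i}$ for $0\le i\le q$, each consisting of $\lceil\log(2qG)\rceil$ free atoms. Impose
\begin{equation}\label{eq:sums}
\begin{gathered}
\sigma_{t,0}=0,\qquad \sigma'_{t,0}=0,\qquad \sigma_{t,q}=\sigma'_{t,q},\\
\sigma_{t,i}=\sigma_{t,i-1}+\rho+\eta,\qquad
\sigma'_{t,i}=\sigma'_{t,i-1}+\rho'+\eta'\qquad(i\in[q]).
\end{gathered}
\end{equation}
Here $\rho,\eta,\rho',\eta'$ belong to $c_{t,i}$, and $\eta,\eta'$ are omitted if $\tau=1$. Each equation involves $O(\log(qG))$ atoms, so it can be written as $(qG)^{O(1)}$ clauses over these atoms.

\medskip\noindent
\emph{The clock.} Add one rule with head $z_0$ whose body consists of all checksum constraints. For $0\le j<\tau G$, add one rule with head $z_{j+1}$ whose body consists of $z_j$ and the atoms $d_j$ of all wires. Finally add $\bot\la\neg z_{\tau G}$.

This completes $\Pi$. The bounds on time, size, and constraint-width follow directly. The only constraints that are both heads and body constraints are the wires in \eqref{eq:timer2}. So $\Pi$ is separated if $\tau=1$.

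\claim{1}{Every good assignment extends to an answer set.}
Choose the numbers $\sigma_{t,i}$ and $\sigma'_{t,i}$ according to \eqref{eq:sums}. Let $M$ consist of the true free atoms, the active tokens, and all atoms $e,f,d_j,z_j$. Primed and unprimed numbers agree. Hence every wire has weight $2K-2+\tau$ and is satisfied, and every checksum constraint is satisfied. The only rules with unsatisfied heads are those with head $\bot$ and those of inactive tokens, and their bodies are unsatisfied. Thus $M$ is a model.

We give a derivation order. Begin with the true free atoms and then the active early tokens. Continue, for each wire, with all its atoms $d_j$ other than $d_\rho$ and $d_{G+\eta}$. Each of these has a rule whose body is a true literal over a free atom. The checksum constraints have now reached their lower bounds, so $z_0$ can follow. Once $z_j$ has been listed, with $j<\tau G$, proceed as follows.
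\begin{itemize}
\item If $j<G$, take each wire $c$ with $\rho=j$ and list $e$. The listed atoms of $c$ now have weight $(K-1)+1=l(c)$. So we can list the active late tokens of $c$ and its atom $d_j$.
\item If $j\ge G$, take each wire $c$ with $G+\eta=j$. List $f$, which is derived by the first rule of \eqref{eq:timer2}, and then $d_j$.
\end{itemize}
Now the atoms $d_j$ of all wires have been listed, and $z_{j+1}$ follows. This exhausts $M$, so $M$ is an answer set by Proposition~\ref{prop:order}.

\claim{2}{Every answer set induces a good assignment.}
Let $M$ be an answer set. Fix a derivation order $<$ and, for each atom of $M$, a rule that derives it from its predecessors. All imposed clauses hold, and $z_{\tau G}\in M$. Each clock atom has only one rule that can derive it. Hence all atoms $z_j$ and $d_j$ lie in $M$, all checksum constraints are satisfied, and
\[
z_j<z_{j+1},\qquad d_j<z_{j+1}\qquad(0\le j<\tau G).
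\]
A token of a checksum constraint occurs in the head of its own rule only, so it lies in $M$ exactly when it is active. Therefore
\begin{equation}\label{eq:beta}
\sum_{c\in Q}(\beta-\beta')=0\qquad\text{for every group }Q.
\end{equation}

Fix a wire $c$. Its atom $d_{\rho'}$ is derived by $d_{\rho'}\la c$, since its other rules have false bodies. Thus $M$ satisfies $c$, and there is a first atom $a$ whose deriving rule has $c$ in its body. We have
\[
a\le d_{\rho'}<z_{\rho'+1}\le z_G.
\]
An atom derived by a rule with head $c$ comes after $z_G$. So an atom of $c$ that precedes $a$ is derived by a rule that has $c$ neither as its head nor in its body. It is therefore an active early token, or it is $e$ and $z_\rho<e$. The lower bound of $c$ is reached before $a$, which gives
\[
K\le\alpha+(K-1-\alpha')+
\begin{cases}1&\text{if $e$ precedes $a$,}\\0&\text{otherwise.}\end{cases}
\]
Hence $\alpha\ge\alpha'$. Moreover, if $\alpha=\alpha'$, then $z_\rho<e<a<z_{\rho'+1}$, and so $\rho\le\rho'$.

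If $\tau=2$, then $d_{G+\eta'}$ is derived by $d_{G+\eta'}\la f$, and $f$ can only be derived by a rule with head $c$. Thus $f\in M$ and $z_{G+\eta}<f<d_{G+\eta'}<z_{G+\eta'+1}$. This gives $\eta\le\eta'$.

Since $M$ is a model that satisfies $c$ and contains $z_\rho$, it contains $e$ and all active tokens of $c$. The upper bound of $c$ yields
\[
\alpha+(K-1-\alpha')+(K-1-\beta)+\beta'+\tau\le W(c,M)\le2K-2+\tau.
\]
So $\beta-\beta'\ge\alpha-\alpha'\ge0$ for every wire. By \eqref{eq:beta}, every wire has $\beta=\beta'$ and $\alpha=\alpha'$. (For $K=1$ this is trivial.) Consequently every wire has $\rho\le\rho'$ and $\eta\le\eta'$, and \eqref{eq:sums} forces equality. (For $G=1$ this is trivial.) Thus $y_t=x_{t+1}$ for all $t<m$.

\claim{3}{$\Pi$ has a path decomposition of the stated width.}
Whenever we put an atom into a bag, we also put in the one-literal constraints created for it by our notation and, if it is free, the rule that makes it free. These are at most five further vertices.

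The decomposition runs through \emph{stages} $(t,i)\in[m]\times[q]$ in lexicographic order. The \emph{core} of stage $(t,i)$ consists of the following objects, as far as they exist:
\begin{itemize}
\item the $q+1$ wires $c_{t,1},\dots,c_{t,i}$ and $c_{t-1,i},\dots,c_{t-1,q}$;
\item $\bot$, the clock atoms, and the rules of the clock;
\item the checksum constraints for $t-1$ and $t$, and the rule for the clause assigned to $X_t$;
\item the atoms of $\sigma_{t,i-1}$, $\sigma_{t,i}$, $\sigma'_{t-1,i-1}$, $\sigma'_{t-1,i}$, and $\sigma_{t-1,q}$;
\item the atom $e$ of $c_{t,i}$, and the atoms $f,d_0,\dots,d_{\tau G-1}$ of $c_{t-1,i}$;
\item the atoms $x_{t,s}$ and $y_{t,s}$ for the $\tau\gamma$ slots $s$ of block $i$ that are reserved for $\rho$ and $\eta$.
\end{itemize}
The core has size $q+O(\lceil q/h\rceil+G+\gamma\log(2q))$. It is the first bag of the stage and is contained in all its bags.

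Within the stage, visit the other $2\kappa$ slots $s$ of block $i$ one at a time, keeping $x_{t,s}$ and $y_{t,s}$ in the bag during the visit. During this visit, add and remove each token for a literal over these two atoms, together with its rule. The constraint containing such a token is $c_{t,i}$, $c_{t-1,i}$, or a checksum constraint of the core. So all edges at the token and at its rule are covered.

Every vertex placed so far occupies an interval of bags. In particular, $c_{t,i}$ is present from stage $(t,i)$ to stage $(t+1,i)$, and it meets its atoms $e$ and $f$ in the first and the last of these stages. The rules of the clock and the rules for the clauses of $\varphi$ meet all their neighbors.

It remains to place the rules for $x_{t,s}\leftrightarrow y_{t,s}$ and those of \eqref{eq:timer1}, \eqref{eq:timer2}, and \eqref{eq:sums}. Each of them has all its neighbors in one bag. For $x_{t,s}\leftrightarrow y_{t,s}$ this is any bag containing both atoms. For the first rules of \eqref{eq:timer1} and \eqref{eq:timer2} it is the core of $(t,i)$, and for the rules with a head $d_j$ it is the core of $(t+1,i)$. An equation of \eqref{eq:sums} lies in the core of a stage $(t+1,\cdot)$ if it mentions a primed number, and of a stage $(t,\cdot)$ otherwise. Put each such rule into its own copy of that bag. Every bag exceeds its core by $O(1)$ vertices, which proves the claim.

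\medskip
Claims 1--3 prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume pw-SETH. Let $\varphi$ be a 3-CNF formula with a path decomposition whose largest bag has size $p$. We can always raise the width of a constructed decomposition to a prescribed value by adding unused atoms.

For (a) and (b), apply Lemma~\ref{lem:reduction} with $\tau=1$, $\gamma=0$, and $h=q$. The width is at most $q+C_0$ for an absolute integer constant $C_0$. Put $C=2C_0+1$. For a fixed $w\ge C$, choose $q=w-C_0$ and $\kappa=\lceil p/(2q)\rceil$. Then $2w-C=2q-1$, $K\le2\cdot2^{p/(2q)}$, and $k=O(K)$. The PWC has size $|\varphi|^{O(1)}$, and the PCC has size $K|\varphi|^{O(1)}$. An algorithm as in (a) or (b) would thus decide $\varphi$ in time
\[
K^{2q-1}|\varphi|^{O(1)}=2^{(1-1/(2q))p}\,|\varphi|^{O(1)}.
\]
As $q$ is fixed, this contradicts pw-SETH.

For (c), let $w$ be large and put $h=\lceil\log w\rceil$. Let $G$ and $K$ be the largest powers of two with
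\[
G\le w/\log w,\qquad K\le\max\{1,\,w^\delta/h\}.
\]
For a suitable constant $C_1$ and $q=w-\lceil C_1w/\log w\rceil$, the lemma gives a PCC with a decomposition of width at most $w$. Its constraint-width is at most $2$ if $K=1$, and at most $hK\le w^\delta$ otherwise. The admissible bag size is
\[
P(w)=q(2\kappa+\tau\gamma)=(\tau+2\delta-o(1))\,w\log w.
\]
Choose the least sufficiently large $w$ with $P(w)\ge p$. For large $p$ we have $P(w-1)<p$, and hence $(\tau+2\delta)w\log w\le(1+o(1))p$. The program is constructed in polynomial time. An algorithm as in (c), where we may assume $\varepsilon<1$, would decide $\varphi$ in time
\[
2^{(1-\varepsilon/(\tau+2\delta)+o(1))p}\,|\varphi|^{O(1)},
\]
again a contradiction.

Conversely, suppose that pw-SETH fails for some $0<\varepsilon<1$. By Proposition~\ref{prop:tosat}, consistency can be decided on path decompositions in time
\[
(w^\tau k^2)^{(1-\varepsilon)w}\,2^{O(w)}\,(k\size{\Pi})^{O(1)},
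\]
with hidden constants independent of $w$. For every $C$ and every sufficiently large fixed $w$, this is at most $k^{2w-C}\size{\Pi}^{O(1)}$. For PCCs, where we may assume $k=O(\size{\Pi})$, it is also $O(\size{\Pi}^{2w-C})$. So (a) and (b) fail. For $k\le2w^\delta$ the time is at most $w^{(\tau+2\delta-\varepsilon/2)w}\size{\Pi}^{O(1)}$, so (c) fails as well.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two counters per constraint and the use of orders go back to Pichler et al.\ \cite{PRSW}. Their introduction quotes a running time of $f(w)n^{2w}$. The bound they prove is \eqref{eq:old}, in which the exponent doubles because branch nodes examine pairs of counter vectors. Theorem~\ref{thm:alg} removes this loss.

Their data structure gives each constraint a single position in the order, and this is where separation is needed. Take $c=(\{(a,1)\},1,1)$, $c'=(\{(b,1)\},1,1)$, and the rules $(c,\emptyset)$ and $(c',\{c\})$. Then $\{a,b\}$ is an answer set. In \cite[Definition 6]{PRSW}, however, deriving $a$ requires $c<a$, while deriving $b$ requires $a<c$. Splitting each constraint into a head copy and a body copy repairs this, but may double the bag size. Theorem~\ref{thm:lower}(c), with $\tau=2$ and $\delta=0$, shows that a loss is unavoidable under pw-SETH: no algorithm then achieves \eqref{eq:old} for all PCCs given with a decomposition of width $w$.

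Later algorithms address other classes of programs. Fichte, Hecher, Morak, and Woltran \cite{FHMW} treat weight rules together with disjunction, in time double exponential in the treewidth. Fichte and Hecher \cite{FH} use orders for head-cycle-free programs without weights. Hecher \cite{Hecher22} excluded time $2^{o(w\log w)}n^{O(1)}$ for normal programs under the Exponential Time Hypothesis (ETH). The idea of storing truth assignments in derivation orders appears in his reduction from SAT \cite{Hecher23}, which determines the resulting width up to a constant factor.

Concerning weights, the orientation problem from which \cite{PRSW} reduces is now known to be XALP-complete for treewidth \cite{BGJPP}. This does not determine an exponent. Bringmann, D\"urr, and W\k{e}grzycki \cite{BDW} showed that SETH excludes time $2^{o(n)}W^{d-\varepsilon}$ for $d$-dimensional knapsack with budgets at most $W$, which corresponds to one factor of $k$ per constraint. Turning inequalities into equalities by fixing their sum is a familiar step in such reductions. What Lemma~\ref{lem:reduction} adds is a wire that carries two numbers of size about $k$ and up to two clock times at once. The form of Theorem~\ref{thm:lower} is modeled on the equivalences of Lampis \cite{Lampis} for \textsc{Coloring} and \textsc{List Coloring}.

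Subexponential algorithms for 3-SAT were announced in 2026 (see \cite{Gaspers}), and they contradict ETH and SETH. None of our results uses either hypothesis. We know of no refutation of pw-SETH, and Theorem~\ref{thm:lower} is valid whichever way that question is settled.

The construction also limits table sizes without any hypothesis. Take $m=2$ and impose no clauses on the atoms $x_{t,s}$ and $y_{t,s}$ apart from \eqref{eq:sums}. By Claims 1 and 2, values of $y_1$ and $x_2$ extend to an answer set exactly when they are equal. These two vectors lie on opposite sides of the cut between stages $(1,q)$ and $(2,1)$. Suppose that a dynamic program assigns a state at this cut to every answer set, such that the two sides of answer sets with the same state can be exchanged. Then different values of $y_1$ need different states, so there are at least $2^P=(K^2G^\tau)^q$ states.

\section{Conclusion}\label{sec:conclusion}

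We have lowered the exponent of the constraint-width from $4w$ to $2w+2$, at the cost of a factor $\log^2k$. Under pw-SETH, only an additive constant remains to be gained in this exponent. Under the same hypothesis, derivation orders cost a further factor $w^{(1\pm o(1))w}$ for separated programs and $w^{(2\pm o(1))w}$ for arbitrary ones, when $k$ is a fixed power of $w$.

Two questions remain open. The first is the exact additive constant for each fixed $w$. The second is whether a failure of pw-SETH, or of its analogue for treewidth, would also give a faster algorithm on tree decompositions. Proposition~\ref{prop:tosat} covers path decompositions only.

\end{document}
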